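# Solving the Dual Problem for $Av=b$ with One Dual Vector per Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A:V\to X$ be a linear map between real linear spaces, suppose that its range $R(A)$ has finite codimension $k+1\ge2$, and fix $b\notin R(A)$. Given a norm on $X$, the *primary problem* is to minimize $\|b-Av\|$. The *dual problem* is to maximize $f(b)$ over the functionals $f$ of norm one that vanish on $R(A)$. Complex spaces may be treated as real ones by passing from $f$ to $\operatorname{Re}f$.

Borowsky [4, Theorem 2] considered strictly convex norms $\|\cdot\|_n$ converging pointwise to $\|\cdot\|$ on a finite-dimensional $X$. His algorithm produces functionals whose limit points solve the $\|\cdot\|$-dual problem. For each norm it runs an inner loop of dual vector computations and exact line searches. He gives no bound on the length of this loop or on the error.

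Later work suggests what more might be expected. Taking one step for each member of a convergent sequence of objectives goes back to Ermoliev and Nurminskii [5]. For a fixed objective, the center of gravity method [13, 18] has the optimal order of convergence [17], and methods of this kind tolerate inexact data [6, 10]. Suppose that consecutive norms differ by a factor at most $e^\eta$. On a well-scaled problem, restarting that method every $T$ steps, as is done with gradient methods in [2], gives error $O(T\eta+e^{-cT/k})$. Tuning $T$ to $\eta$ gives
$$O\big(k\eta\log(1/\eta)\big).$$
For small $\eta$ this is the best bound for general norms that we can extract from the literature. Tracking bounds linear in the drift are known for smooth, strongly convex objectives [15]. Searching for a point that moves on a line at an unknown speed is studied in [19].

We give an algorithm that computes one dual vector for each norm. It needs no line search, no strict convexity, and no knowledge of $\eta$. Let $C$ be a suitable absolute constant and let $\eta\le(2k)^{-C}$. Once the drift has been at most $\eta$ for a number of steps polynomial in $k$ and $\log(1/\eta)$, the relative error in the current norm is at most
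$$Ck\eta\log\big(k\log(1/\eta)\big)$$
(Theorem 1). We deduce the limit point conclusions of [4] without strict convexity (Theorem 2). Finally, for every $k\ge2$, each deterministic algorithm using one dual vector per norm incurs an error of this order for some arbitrarily small $\eta$, even under the hypotheses of [4, Theorem 2] (Theorem 3). Thus both the factor $k$ and the iterated logarithm are necessary.

Only dual vectors are counted. The auxiliary computations involve centroids and largest simplices, and we make no claim about their cost.

## 2. Dual Vectors

Let $Y$ be the $(k+1)$-dimensional space of linear functionals vanishing on $R(A)$. A *dual vector* for $f\ne0$ is a unit vector $z\in X$ at which $f$ takes the value of its norm. Call a norm on $X$ *admissible* if every nonzero $f\in Y$ is bounded and has a dual vector. If $\dim X<\infty$, all norms are admissible. We write $z(f)$ for $f(z)$, and $p_n$ for the dual norm of $\|\cdot\|_n$ restricted to $Y$.

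Put $\Lambda=\{f\in Y:f(b)=1\}$, an affine space of dimension $k$. For norms $p,q$ on $Y$ define
$$\mu(p)=\min_\Lambda p,\qquad E_p(f)=\log\frac{p(f)}{\mu(p)}\quad(f\in\Lambda),\qquad d(p,q)=\max_{f\ne0}\Big|\log\frac{p(f)}{q(f)}\Big|.$$
The dual problem for $p$ has value $1/\mu(p)$, and $f/p(f)$ attains the fraction $e^{-E_p(f)}$ of that value. Clearly $|E_p-E_q|\le2d(p,q)$.

A *one-pass algorithm* is a deterministic rule of the following kind. At stage $n$ it makes a *call* at a nonzero $f\in Y$, chosen using the earlier replies. The reply is any $\|\cdot\|_n$-dual vector $z$ for $f$. Thus $|z|\le p_n$ on $Y$, and the *value* $z(f)$ of the call equals $p_n(f)$. The algorithm then outputs some $F_n\in\Lambda$, which need not be the point called. It has no other information about the norms.

A set of calls is *$(p,\omega)$-accurate* if $d(p_n,p)\le\omega$ at every stage involved. A *cut* at $y\in\Lambda$ is a call at $y$, with reply $z$, followed by removal of all $x\in\Lambda$ with $z(x)\ge z(y)$. If the call is $(p,\omega)$-accurate, every removed point satisfies
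$$p(x)\ge e^{-\omega}z(x)\ge e^{-\omega}z(y)\ge e^{-2\omega}p(y).\tag{1}$$

**Lemma 1.** *Let $K\subset\Lambda$ be bounded and convex, with positive volume and centroid $c$. Let $y=c+(w-c)/(2k)$ with $w\in\overline K$. For every affine function $z$, the set $\{x\in K:z(x)<z(y)\}$ has volume at most $\frac56\operatorname{vol}K$.*

*Proof.* Grünbaum's theorem [8] says that $K^+=\{x\in\overline K:z(x)\ge z(c)\}$ has volume at least $e^{-1}\operatorname{vol}K$. The set $(1-\frac1{2k})K^++\frac1{2k}w$ lies in $\overline K\cap\{z\ge z(y)\}$. Its volume is at least $(2e)^{-1}\operatorname{vol}K$. ∎

A *run of depth $h$* from $K$ consists of $4kh$ cuts, each at the centroid of what remains of $K$. It stops early if the volume vanishes. Since $(5/6)^4<1/2$, when $h\ge1$ and $\operatorname{vol}K>0$ it leaves volume less than $2^{-kh}\operatorname{vol}K$.

A run from a crude initial set needs order $k\log(1/\eta)$ calls. To shorten it we keep descriptions of the problem at many accuracies, each of which can be checked with $O(k)$ calls.

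A *chart* is a system of affine coordinates identifying $\Lambda$ with Euclidean $\mathbb R^k$, together with at most $2k+1$ points $y_j\in\Lambda$. We write $o$ for its origin, $e_i$ for its coordinate vectors, and $|x|$ for the distance from $o$. For an integer $\ell\ge1$ let
$$\tau=2^{-\ell},\qquad H=H_\ell=(2k\ell)^{C_1},$$
where the absolute constant $C_1$, a positive integer, is fixed in the Appendix.

A *test of level $\ell$* calls at $o$, at the points $\pm e_i$, and at the $y_j$. Let $z_0$ and $u_0$ be the reply and value at $o$, and let $z_j$ be the reply at $y_j$. The test *succeeds* if

(a) the values at $\pm e_i$ are at most $(1+20\tau)u_0$;

(b) $|z_0(x)-u_0|\le20\tau u_0|x|$ for all $x\in\Lambda$;

(c) the set $K=\{x\in\Lambda:z_j(x)<z_j(y_j)\text{ for every }y_j\}$ lies in $\{|x|\le H\}$.

A test for which no chart is available fails. All tests are padded to exactly $4k+2$ calls.

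**Lemma 2.** *For each $\ell$ there is a procedure, the survey of level $\ell$, that makes between $1$ and $H_\ell$ calls and returns either a chart or nothing. Let $\omega=2^{-\ell}/H_\ell$. If its calls are $(p,\omega)$-accurate for some norm $p$, then:*

(i) *it returns a chart, and every $(p,\omega)$-accurate test of level $\ell$ on this chart succeeds;*

(ii) *its replies $z$ satisfy $\max_z|z(f)|\ge(1-2^{-\ell})\mu(p)$ for all $f\in\Lambda$.*

*Proof.* This is given in the Appendix. ∎

**Lemma 3.** *Suppose that a test of level $\ell$ succeeds, where $\tau H\le1/40$, and is followed by a run of depth $h\ge0$ from its set $K$. If all these calls are $(p,\omega)$-accurate, then some point $y\in\Lambda$ that was called satisfies*
$$E_p(y)\le4\omega+80\cdot2^{-h}\tau H^3.$$

*Proof.* Write $\mu=\mu(p)$. Let $\nu$ be the least value of $p$ at the points called, ignoring padding, and put $S=\{x\in\Lambda:p(x)<e^{-2\omega}\nu\}$. If $S$ is empty, the assertion holds. Otherwise $S$ is open in $\Lambda$ and contains a minimizer $x^*$ of $p$. By (1), $S$ lies in $K$ and survives the run.

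Conditions (b) and (c) give $e^\omega\mu\ge z_0(x^*)\ge(1-20\tau H)u_0$. Hence $u_0\le e^\omega(1+40\tau H)\mu$. By (a) and convexity,
$$p\le e^{2\omega}(1+80\tau H)\mu\quad\text{on }O=\operatorname{conv}\{\pm e_i\}.$$
Put $\theta=2^{-h}H^2$. If $\theta\ge1$, take $y=o$.

If $\theta<1$, the set $W=x^*+\theta(O-x^*)$ contains a ball of radius $\theta/\sqrt k\ge2^{-h}H$. Therefore $\operatorname{vol}W\ge2^{-kh}\operatorname{vol}K>\operatorname{vol}S$. At a point of $W\setminus S$, convexity gives
$$e^{-2\omega}\nu\le e^{2\omega}(1+80\theta\tau H)\mu.$$
Taking logarithms finishes the proof. ∎

## 3. The Algorithms

**Theorem 1.** *There is an absolute constant $C$ for which the one-pass algorithm below has the following property, for every sequence of admissible norms. Let $0<\eta\le(2k)^{-C}$ and $N=(2k\log_2(1/\eta))^C$. If $n>N$ and*
$$d(p_j,p_{j+1})\le\eta\qquad(n-N\le j<n),$$
*then*
$$E_{p_n}(F_n)\le Ck\eta\log\big(k\log(1/\eta)\big).$$

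The algorithm does not involve $\eta$, so the bound holds simultaneously for all eligible $\eta$ and $n$. Each process below advances by one call at a stage assigned to it and is suspended in between. An unused stage makes a call at $F$. The schedule in Step 3 is related to the universal restart schedule of [14].

**Step 0.** Choose any $F\in\Lambda$. Put $\lambda_i=2^{2^i}$ for $i\ge0$. At each stage $n=1,2,\dots$, perform whichever of Steps 1–4 applies, and then Step 5.

**Step 1** ($n$ odd). Call at $F$ and record the value as $U$.

**Step 2** ($n\equiv2\bmod6$). Number these stages consecutively. Assign to each level $\ell\ge1$ a residue class modulo the least power of two that is at least $(\ell+1)^2$. These residue classes can be chosen disjoint, because each modulus divides the next and $\sum_{\ell\ge1}(\ell+1)^{-2}<1$. Level $\ell$ spends its stages on successive surveys. Any test of level $\ell$ uses the result of the last such survey finished before the test began.

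**Step 3** ($n\equiv4\bmod6$). Perform successive tests. The $t$th test has level $\lambda_i$, where $2^i$ is the largest power of two dividing $t$. The index $i$ is *marked* if the last test of level $\lambda_i$ finished in this step failed.

**Step 4** ($n\equiv0\bmod6$). Advance the search belonging to the least marked index $j$, if there is one. This search starts with $l=0$ and $l'=\lambda_{j+1}$. While $l'-l>1$, it tests level $(l+l')/2$, replacing $l$ by this level on success and $l'$ by it on failure. If finally $l\ge1$, it makes a run of depth
$$h_j=\big\lceil(5C_1+24)\log_2(2k\lambda_{j+1})\big\rceil$$
from the set $K$ of its successful test of level $l$. A finished search starts again.

**Step 5.** If $n$ is even, the call was at $y\in\Lambda$, and its value is less than $U$, replace $F$ by $y$ and $U$ by that value. In all cases put $F_n=F$ and $U_n=U$.

*Proof.* Let
$$L=\log_2(1/\eta),\qquad Z=(2kL)^{C_1+8},\qquad \ell^*=\lfloor L-2\log_2Z\rfloor.$$
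Let $i$ be the least index with $\lambda_i\ge2L$. Then $\lambda_{i+1}<16L^4$ and $\lambda_{i-2}<\sqrt{2L}$. A search of index at most $i$ makes at most $T=(4k+2)2^{i+1}+4kh_i$ calls. Put
$$m_1=6(4k+2)(2^{i+1}+1),\qquad m=m_1+24T.$$
Then $m\le C_2k\log(2kL)$, where $C_2$ depends only on $C_1$. Since $L\ge C\log_2(2k)$, a sufficiently large absolute $C$ ensures that
$$m\le2kL,\qquad Z+1\le N,\qquad \ell^*\ge L/2\ge\sqrt{2L},$$
and also that
$$80H_\ell^3\le2^{\ell/2}\qquad(\ell\ge L/2).\tag{2}$$
In particular, Lemma 3 applies at all levels $\ell\ge L/2$. Call the last $m$ stages, ending with stage $n$, the *window*. Its calls are $(p_n,m\eta)$-accurate.

We first show that every test of level $\ell\le\ell^*$ lying wholly in the window succeeds. Any $P_\ell=24(\ell+1)^2H_\ell$ consecutive stages give level $\ell$ at least $2H_\ell$ calls, and so contain a complete survey. Since $P_\ell+m\le Z$, both the test and the survey on which it relies take place after stage $n-Z$. Their calls are therefore $(p_n,Z\eta)$-accurate. As $Z\eta\le2^{-\ell}/Z\le2^{-\ell}/H_\ell$, Lemma 2(i) applies.

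Next we show that some $y\in\Lambda$, called at an even stage of the window, satisfies
$$E_{p_n}(y)\le(4m+1)\eta.\tag{3}$$
If a test of level $\lambda_i$ lying wholly in the window succeeds, this follows from (2) and Lemma 3 with $h=0$, since $2^{-\lambda_i/2}\le\eta$.

Suppose that all such tests fail. The first $m_1$ stages of the window contain a complete Step 3 test for each index at most $i$. During the remaining $24T$ stages, therefore, $i$ is marked and no index below $i-1$ is marked. Among these stages, $4T$ belong to Step 4. One index $j\in\{i-1,i\}$ receives at least $2T$ of them, and so performs an entire search within the window.

In this search $l'$ starts above $\ell^*$, and it stays above $\ell^*$ because tests of level at most $\ell^*$ succeed. The final $l$ thus satisfies $\ell^*\le l\le\lambda_{j+1}$. Using $2^{-l}\le2\eta Z^2$ and $L\le\lambda_{j+1}$, we obtain
$$80\cdot2^{-h_j}2^{-l}H_l^3\le160\,\eta\,2^{-h_j}(2k\lambda_{j+1})^{5C_1+16}\le\eta.$$
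Lemma 3 now gives (3).

Let $s$ be the stage at which $y$ was called. Step 5 gives $U_s\le p_s(y)$. Each $U_t$ equals $p_t(F_t)$ or $p_{t-1}(F_t)$. Hence $U_{t+1}\le e^{2\eta}U_t$ for $s\le t<n$, and $p_n(F_n)\le e^\eta U_n$. It follows that $p_n(F_n)\le e^{3m\eta}p_n(y)$. By (3), $E_{p_n}(F_n)\le8m\eta$, which is the required bound when $C$ is large enough. ∎

When the norms converge, the same replies also solve the primary problem. Recovering primary solutions from combinations of replies is the idea behind the accuracy certificates of [16]. The two cases below cover the settings of Theorems 2 and 4 of [4], respectively.

**Theorem 2.** *Let admissible norms $\|\cdot\|_n$ converge pointwise to a norm $\|\cdot\|$, whose dual norm on $Y$ is $p$. Assume either that $\dim X<\infty$, or that $R(A)$ is $\|\cdot\|$-closed and $\|\cdot\|\le\|\cdot\|_n$ for all $n$. With Step 6 below added, the algorithm has these properties:*

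(1) *The sequence $\hat f_n=F_n/U_n$ has limit points, and all of them solve the $\|\cdot\|$-dual problem. Whenever Theorem 1 applies,*
$$E_p(F_n)\le2d(p_n,p)+Ck\eta\log\big(k\log(1/\eta)\big).$$

(2) $\|b-Av_n\|\to\inf_v\|b-Av\|$.

(3) *If $\dim X<\infty$, then $(Av_n)$ has limit points. Each has the form $A\hat v=b-\hat f(b)\hat f'$, where $\hat v$ solves the primary problem, $\hat f$ is any solution of the dual problem, and $\hat f'$ is a dual vector for $\hat f$. The same holds for weak\* limit points if $(X,\|\cdot\|)$ is a dual space and $R(A)$ is weak\* closed.*

**Step 6.** Let $z_j$ be the reply at stage $j$. Minimize $\sum|t_j|$ subject to $b-\sum t_jz_j\in R(A)$, with sums over $n/2<j\le n$. Choose $v_n$ so that $b-Av_n=\sum t_jz_j$. If the constraint cannot be met, put $v_n=0$.

*Proof* (1). Pointwise convergence of norms on a finite-dimensional space is uniform on the unit sphere [11]. In the first case this gives $d(p_n,p)\to0$. In the second case $p_n\le p$, while $\liminf p_n(f)\ge|f(a)|/\|a\|$ for each nonzero $a\in X$. Thus $p_n\to p$ pointwise on $Y$, and again $d(p_n,p)\to0$.

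Theorem 1 therefore applies, for each small $\eta$, to all large $n$. Since $|E_p-E_{p_n}|\le2d(p_n,p)$, we obtain the displayed bound and $E_p(F_n)\to0$. Also $U_n/p(F_n)\to1$. Hence $p(\hat f_n)\to1$ and $\hat f_n(b)\to1/\mu(p)$, which proves the assertion.

*Proof* (2). Fix $\ell$. For large $n$, the stages $n/2<j\le n$ contain a complete survey of level $\ell$ that is $(p,2^{-\ell}/H_\ell)$-accurate. By Lemma 2(ii),
$$(1-2^{-\ell})\mu(p)|f(b)|\le\max_j|f(z_j)|\qquad(f\in Y).$$
Apply the Hahn–Banach theorem to the functional $(f(z_j))_j\mapsto f(b)$. It gives coefficients feasible in Step 6 with $\sum|t_j|\le[(1-2^{-\ell})\mu(p)]^{-1}$. In both cases $\limsup\|z_j\|\le1$. Since $\ell$ is arbitrary, $\limsup\|b-Av_n\|\le1/\mu(p)$. By duality, $1/\mu(p)$ is the distance from $b$ to $R(A)$.

*Proof* (3). The sequence $(Av_n)$ is bounded, so limit points exist in the relevant topology. They belong to $R(A)$, and by (2) and lower semicontinuity of the norm they are best approximations to $b$. If $A\hat v$ is one of them, then $\hat f(b-A\hat v)=\hat f(b)=\|b-A\hat v\|$. So $(b-A\hat v)/\hat f(b)$ is a dual vector for $\hat f$. ∎

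## 4. A Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\dim X<\infty$ and $k\ge2$. Fix a one-pass algorithm, a number $\eta_0>0$, and any function $N:(0,1)\to\mathbb N$. Then there are $\eta\in(0,\min\{1,\eta_0\})$, an integer $n>N(\eta)$, and strictly convex norms $\|\cdot\|_j$ on $X$ such that:*

(1) *$d(p_j,p_{j+1})\le\eta$ for all $j$, and $\|\cdot\|_j=\|\cdot\|_n$ for $j\ge n$;*

(2) $E_{p_n}(F_n)\ge ck\eta\log(k\log(1/\eta))$.

The idea is to alter the norm on a scale that the algorithm is not examining, and only afterwards to make the alteration affect the minimum.

*Proof.* Choose a complement $X_0$ of $R(A)$ containing $b$. It suffices to construct norms on $X_0$, since an $\ell^2$-sum with a Euclidean norm on $R(A)$ preserves strict convexity and dual vectors. Identify $Y=X_0^*$ with Euclidean $\mathbb R\times\mathbb R^k$, writing $f=(t,x)$ with $t=f(b)$. A reply at $f$ is then a subgradient of $p_j$ at $f$. We arrange strict convexity at the end.

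We begin with a homogeneous version of the resisting oracle of Nemirovski and Yudin [17]. Take a large integer $Q\ge k$ and put
$$m=(k-1)Q,\qquad\gamma=16^{-Q}/6.$$
Write $x=(s,y)\in\mathbb R\times\mathbb R^{k-1}$. For sign vectors $\varepsilon_1,\dots,\varepsilon_Q$, set $c_0=0$ and $c_q=c_{q-1}+4^{-q}\varepsilon_q$. Define
$$G_q(s,y)=4^{-q}\big(|y-sc_q|_\infty-\tfrac12 4^{-q}s\big),\qquad G=\max_{1\le q\le Q}G_q.$$
The function $G$ is sublinear. Since $|c_{q'}-c_q|_\infty\le4^{-q}/3$ for $q'>q$, we have
$$G(x)\le|x|,\qquad G(1,c_Q)\le-\gamma,\qquad |(1,c_Q)|^2\le k.\tag{4}$$

Suppose that $m$ points are presented one at a time, in $Q$ rounds of $k-1$ points. When $x=(s,y)$ arrives in round $q$, choose $i$ maximizing $|y_i-sc_{q-1,i}|$ among the coordinates whose signs $\varepsilon_{q,i}$ are still free. Fix that sign so that
$$|y_i-sc_{q,i}|=|y_i-sc_{q-1,i}|+4^{-q}|s|.$$
Whatever signs are chosen later, $a=|y-sc_q|_\infty$ is attained at a coordinate already fixed, and $a\ge4^{-q}|s|$. For $q'>q$ we get
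$$G_{q'}(x)\le4^{-q-1}\big(a+\tfrac a3+\tfrac a8\big)\le\tfrac12 4^{-q}a\le G_q(x).$$
The last inequality also holds when $q=Q$. Thus $G(x)\ge0$ at every point presented. Moreover, its value and one subgradient can be announced at once, consistently with all later choices.

Put $B=2\sqrt k/\gamma$ and $J=\lceil B^2m\rceil$. For $0<\delta\le B^{-4}$, let $\sigma=B\sqrt\delta/2$ and
$$\Phi(t,x)=\max\{(1-\delta)t+\sigma G(x),\ -(1-\delta)t+\sigma G(-x)\}.$$
This is a seminorm, and $\Phi(f)\le e^{\sigma^2/2}|f|$ by (4). If $\Phi(f)>|f|$, then $\xi=|x|/|f|$ satisfies
$$\sigma\xi>1-(1-\delta)\sqrt{1-\xi^2}\ge\max\{\delta,\xi^2/2\}.$$
Consequently $\xi\in I(\delta)=(\sqrt\delta/B,\,B\sqrt\delta)$, regardless of the signs defining $G$.

The intervals $I(B^{-4i})$, $1\le i\le J+1$, are disjoint. Choose $n_0$ larger than all the numbers $N(9B^{-4i}/m)$, and run the algorithm with the Euclidean norm for $n_0+J$ stages. One of these intervals contains none of the ratios $\xi$ from the last $J$ calls. Fix the corresponding $\delta$, and put $\eta=9\delta/m$ and $n=n_0+J+m-1$.

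Define the norms $p_j(f)=\max\{\alpha_j|f|,\beta_j\Phi(f)\}$ as follows.

- Up to stage $n_0$, take $\alpha_j=1$ and $\beta_j=e^{-\sigma^2/2}$. These norms are Euclidean.
- During the next $J$ stages, increase $\beta_j$ geometrically to $1$. At each point called, $p_j$ agrees with its Euclidean minorant. The Euclidean replies remain valid, so the calls are unchanged.
- During the last $m-1$ stages, decrease $\alpha_j$ geometrically to $1-3\delta$.

The drift is at most $\sigma^2/(2J)\le\delta/m$ in the second phase. In the third it is at most $4\delta/(m-1)\le8\delta/m$.

In the third phase $\sigma\le\alpha_j$, so for $t\ge0$,
$$p_j(t,x)=\max\{\alpha_j|(t,x)|,\ (1-\delta)t+\sigma G(x)\}.$$
By symmetry, each call can be answered by presenting one point to the procedure for $G$. If $F_n=(1,x)$, present $x$ as the $m$th point. This completes the choice of $G$, and gives $p_n(F_n)\ge1-\delta$. On the other hand, (4) shows that
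$$p_n\big(1,\sqrt{\delta/k}\,(1,c_Q)\big)\le1-2\delta.$$
Hence $E_{p_n}(F_n)\ge\delta$.

Each of these $n$ norms has been used for just one call $f$, with reply $z$. Choose a Euclidean norm $|\cdot|_j$ on $X_0$ in which $z$ is a unit vector orthogonal to $\ker f$. Replace $\|\cdot\|_j$ by
$$\big((1-\epsilon)\|\cdot\|_j^2+\epsilon|\cdot|_j^2\big)^{1/2}.$$
The new norm is strictly convex, and $z$ is its unique dual vector for $f$. For small $\epsilon>0$, the drift is at most $\eta$ and $E_{p_n}(F_n)\ge\delta/2=m\eta/18$. Keep the norm constant after stage $n$.

Finally, $\eta<\eta_0$ when $Q$ is large, and $\log(1/\eta)\le\log m+4(J+1)\log B$. Each of $k,m,B,J$ is at most $e^{O(Q)}$, with an absolute implied constant. So $\log(k\log(1/\eta))=O(Q)$. Since $m\ge kQ/2$, the theorem follows. ∎

## Appendix

We construct the survey and prove Lemma 2. Put
$$\tau=2^{-\ell},\qquad\kappa=3^{k+1},\qquad h=\ell+4k+11,\qquad D=50k^3,$$
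$$M=16\log(8D/\tau),\qquad r=\frac1{20kD},\qquad r'=\frac{r^2}{3kM},\qquad\rho=\frac{r'}{6kM^2}.$$
The survey returns nothing if an instruction cannot be carried out or if it would need more than $H_\ell$ calls. For the analysis, assume that all calls are $(p,\omega)$-accurate with $\omega\le\tau\rho^2/(16D)$. In particular $\omega\le\tau/100$. Write $\mu=\mu(p)=p(x^*)$ with $x^*\in\Lambda$.

**Step A** (an initial bound; compare [3]). For $i=0,\dots,k$, call at a nonzero $f_i\in Y$ annihilated by the preceding replies $z_0,\dots,z_{i-1}$. Rescale $f_i$ so that $z_i(f_i)=1$. Set $q=\max_i|z_i|$ and
$$K_0=\{x\in\Lambda:q(x)\le16\kappa\mu(q)\}.$$

The $f_i$ form a basis, with $p(f_i)\le2$ and $|z_i(f_j)|\le2$. If $f=\sum t_if_i$, then $|t_i|\le q(f)+2\sum_{j<i}|t_j|$, whence $\sum|t_i|\le\kappa q(f)/2$. Thus $q/2\le p\le\kappa q$. It follows that $K_0$ contains $\{x\in\Lambda:p(x)\le8\mu\}$, and that
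$$p\le32\kappa^2\mu\le2^h\tau\mu/4\quad\text{on }K_0.\tag{5}$$

**Step B** (the minimum value). Make a run of depth $h$ from $K_0$. Let $u$ be the least value returned in this run.

By (5), $p\le(1+\tau/4)\mu$ on $W=x^*+2^{-h}(K_0-x^*)$. The run removes some point of $W$, so
$$e^{-\omega}\mu\le u\le e^\omega(1+\tau/4)\mu.$$

To prove (ii), let $\tilde q=\max|z|$ over the replies so far, and let $\tilde x$ minimize $\tilde q$ on $\Lambda$. Since $q\le\tilde q\le2p$, we have $\tilde x\in K_0$. The run removes some $x\in\tilde x+2^{-h}(K_0-\tilde x)$. For this point, (5) gives
$$e^{-\omega}\mu\le\tilde q(x)\le\tilde q(\tilde x)+\tau\mu/2.$$
Hence $\tilde q(\tilde x)\ge(1-\tau)\mu$, which is (ii).

On $\Lambda$, define $\psi=(p/u-1)/\tau$. The *reading* of a call at $y$ is $(z(y)/u-1)/\tau$. Our estimates give
$$-\tfrac12\le\psi(x^*)\le\tfrac1{10},\qquad W\subset\{\psi\le4\}\subset K_0.$$

**Step C** (coordinates, by shallow cuts; compare [7]). Start with $K=K_0$. Take a simplex of greatest volume in $\overline K$ and contract it by the factor $1/(2k)$ toward the centroid of $K$. Call at the vertices of the resulting simplex $\Delta$. If some reading exceeds $5$, use that reply to cut $K$, and repeat. Otherwise choose coordinates in which $\Delta$ is regular, with center $o$ and inradius $1$.

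Every point removed has $\psi>4$. Hence $W$ survives, and by Lemma 1 there are fewer than $4kh$ cuts. At the end, $\psi\le6$ on $\Delta$.

The uncontracted simplex has circumradius $2k^2$. By maximality, the barycentric coordinates of points of $K$ with respect to it lie in $[-1,1]$. So $\overline K$, which contains $o$ and $x^*$, has diameter at most $8k^3$. If $|x|\ge D-1$, then $x^*+(x-x^*)/4\notin K$, and $\psi>4$ at that point. Convexity now gives
$$\psi(x)\le6\quad(|x|\le1),\qquad\psi(x)\ge15\quad(|x|\ge D-1).\tag{6}$$

Since $p\le4u$ on the unit ball of the chart, the triangle inequality gives $p(x)\le4u(1+|x|)$. Let $p'$ be any norm with $d(p,p')\le\omega$, and put $\psi'=(p'/u-1)/\tau$. Then
$$|\psi'-\psi|\le\rho^2\quad\text{and}\quad\psi'\le8D/\tau\qquad(|x|\le D+1).\tag{7}$$

**Step D** (a subroutine giving a point with a stable reply). Nearly constant subgradients are obtained by random sampling in [12]. Here we use a deterministic search.

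Given $w$ with $|w|=D$, define the *score* of a call at $y$ to be the logarithm of its reading minus $M|y-w|^2$. Call at $w$ and record the reading and score. From the current point $y$, call at all the points $y\pm\rho e_i$. If one has a score exceeding the recorded score by more than $M\rho^2$, move there, record its reading and score, and repeat. Otherwise return $y$, its recorded reading $s$, and $a=2M(y-w)$.

By (6) and (7), the logarithms of readings within distance $1$ of $w$ lie in $(0,M/16]$. Inductively, the recorded score is positive and $|y-w|\le1/4$. There are therefore at most $1/(16\rho^2)$ moves, and $|a|\le M/2$.

At termination, the readings at $y\pm\rho e_i$ are at most
$$s\exp(\pm\rho a_i+2M\rho^2)\le s(1\pm\rho a_i+2M^2\rho^2).$$
Let $g$ be any subgradient at $y$ of any function $\psi'$ as in (7). Then
$$\pm\rho g_i\le\psi'(y\pm\rho e_i)-\psi'(y)\le s(\pm\rho a_i+2M^2\rho^2)+4\rho^2.$$
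Since $s\ge14$, this yields
$$|g/s-a|\le3M^2\rho\sqrt k\le r'/2.\tag{8}$$
In particular, take $\psi'=\psi$. The subgradient inequality at the point $y-w$ of the unit ball gives $\langle g,w\rangle\ge\psi(y)-6\ge s/2$. By (8),
$$\langle a,w\rangle\ge1/4.\tag{9}$$

**Step E** (covering all directions). Start with $K'=\{|x|\le5kD\}$. While $K'$ contains a point $x$ with $|x|=5kD$, do the following. Let $c$ be the centroid of $K'$. One of $c$ and $c+(x-c)/(2k)$ has length at least $D$; call it $x'$. Apply Step D to $w=Dx'/|x'|$, and intersect $K'$ with $\{\langle a,\cdot\rangle<1/4\}$.

By (9) and Lemma 1, each repetition multiplies the volume by at most $5/6$. The open ball of radius $1/(2M)$ always survives. So there are at most $4k\lceil\log_2(10kDM)\rceil$ repetitions. At the end, for every unit vector $e$, one of the vectors $a$ satisfies $\langle a,e\rangle\ge r$. Their convex hull therefore contains the ball of radius $r$.

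**Step F** (selection). We use an elementary form of the quantitative Steinitz theorem; see [1, 9]. Among the vectors $a$, choose $a^1,\dots,a^k$ with greatest absolute determinant. By Carathéodory's theorem, choose at most $k+1$ of the vectors $a$ whose convex hull contains $-\frac r{kM}\sum a^i$. Keep both selections. The corresponding points $y$, with the coordinates from Step C, form the chart.

Fix a unit vector $e$, and let $\gamma$ be the largest $\langle a,e\rangle$ among the vectors kept. Their convex hull contains $0$, so $\gamma\ge0$. Also $-\sum\langle a^i,e\rangle\le kM\gamma/r$. By Cramer's rule, every vector $a$ from Step E is a combination of the $a^i$ with coefficients in $[-1,1]$. Hence
$$r\le\sum_i|\langle a^i,e\rangle|\le2k\gamma+kM\gamma/r\le3kM\gamma/r,$$
and so $\gamma\ge r'$.

Now consider a $(p,\omega)$-accurate test of this chart. On the unit ball every $\psi'$ lies between $-1$ and $7$. The values at $o$ and $\pm e_i$ thus differ by at most $8\tau u$, and the gradient of $z_0$ on $\Lambda$ has length at most $8\tau u$. Since $u\le2u_0$, conditions (a) and (b) hold.

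For (c), let $x$ belong to the set $K$ of the test. Choose a kept triple $(y,s,a)$ with $\langle a,x\rangle\ge r'|x|$, and let $z$ be the reply at $y$ in the test. The gradient $g$ of $(z/u-1)/\tau$ satisfies (8), and $\langle g,x-y\rangle<0$. Therefore
$$\tfrac12r'|x|\le\langle g/s,x\rangle<\langle g/s,y\rangle\le MD,$$
so $|x|\le2MD/r'$.

The numbers $16D/\rho^2$ and $2MD/r'$, and our bound on the total number of calls, are all bounded by fixed polynomials in $k$ and $\ell$. Choose $C_1$ so that $H_\ell=(2k\ell)^{C_1}$ exceeds all three. Then $\omega=2^{-\ell}/H_\ell$ meets the standing assumption, the survey finishes, and (c) holds. This proves (i). ∎
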